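# A Compactness Proof of Global Convergence for a Three-Term Conjugate Gradient Method for Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Hao, Du and Chen for their three-term conjugate gradient method with Armijo-type line search. If the initial level set is bounded and the gradient is continuous on it, then the gradients at the iterates tend to zero. The proof uses the definition of the derivative and one finite subcover, and needs no Lipschitz condition. Convergence of the smoothing version for finite minimax problems, in the lim inf sense, follows when each smoothed function satisfies the same assumptions from the iterate at which it is first used. An example shows that this iterate cannot be replaced by the initial point.

**Key Words:** finite minimax problem; three-term conjugate gradient method; Armijo-type line search; global convergence; compactness

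## 1. Introduction

The finite minimax problem is a basic model in nonsmooth optimization. For continuously differentiable functions $f_i:\mathbb R^n\to\mathbb R$, it reads

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{i=1,\dots,m}f_i(x). \tag{1.1}$$

A common approach replaces $F$ by the exponential penalty function [2]

$$\tilde F(x,t)=t\ln\sum_{i=1}^m\exp\Big(\frac{f_i(x)}t\Big),\qquad t>0, \tag{1.2}$$

and applies a smooth method while $t$ decreases. In [3], Chen and Zhou gave a smoothing conjugate gradient method that reduces the parameter when the gradient becomes small. In [4], a Fletcher–Reeves method of this kind was applied to (1.1). In [1], Hao, Du and Chen introduced the three-term method studied here. Their main result is its global convergence [1, Theorem 2.1], from which they deduce a result for the smoothing version [1, Theorem 2.2]. Recently, Zhao [5] analysed a different, preconditioned three-term method for (1.1) through a quadratic upper model.

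The proof in [1] has four lemmas: a descent identity, a Zoutendijk-type summability condition, the vanishing of the steps, and a recursive bound on the directions. The last lemma carries an additional curvature hypothesis that is absent from the theorem.

Since the method restarts whenever an angle test fails, shorter proofs can be adapted from the general theory of line searches.

- With a Lipschitz gradient, one bounds the step size from below, sums the decreases and applies the angle condition. See [6, Section 3.2], and [7, 8] for conjugate gradient methods with backtracking.
- With a continuous gradient, one takes a subsequence whose step sizes tend to zero and applies the mean value theorem to the last rejected steps [9, Proposition 1.2.1].
- In [10], Fliege and Svaiter distinguish whether or not the step sizes tend to zero along a subsequence. If they do, a fixed backtracking exponent is rejected infinitely often, and one passes to the limit in the failed test.

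Each of these arguments first needs to know that the line search terminates. Our proof makes that preliminary step do all the work. Strict acceptance of a given exponent is an open condition, so the number of backtracking steps is bounded on a compact set. We need no Taylor or mean value estimate, no analysis of rejected steps, and no case distinction on the step sizes. The closest earlier idea is the fixed exponent of [10]. The principle that locally uniform decrease forces convergence goes back to Zangwill [11] and Polak [12]. Our contribution is the reduction of the theorem of [1] to one covering argument, with the first trial step as the variable.

Section 2 states the two algorithms and proves their convergence. Section 3 gives an example on the level set assumption for the smoothing version. Section 4 concludes.

## 2. Convergence of the three-term conjugate gradient method

### 2.1. The smooth case

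Let $f:\mathbb R^n\to\mathbb R$ be differentiable with gradient $g$. Write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. Fix $\delta,\tau>0$, $\sigma,\Delta\in(0,1)$ and a real sequence $\{\gamma_k\}$. In [1] this sequence decreases to zero, but here it is arbitrary.

Collecting terms, the three-term direction of [1, (2.1)–(2.3)] is

$$\hat d_k=-g_k+(g_k^Tw_k)\,d_{k-1}-(g_k^Td_{k-1})\,w_k,\qquad 
w_k=\frac{\gamma_k\,g_k}{y_{k-1}^Td_{k-1}}+\frac{y_{k-1}}{\|g_{k-1}\|^2}, \tag{2.1}$$

and the search direction is

$$d_k=\begin{cases}\hat d_k,&\text{if } k>0,\ \hat d_k\text{ is defined and }|g_k^T\hat d_k|\ge\Delta\|g_k\|\|\hat d_k\|,\\ -g_k,&\text{otherwise.}\end{cases} \tag{2.2}$$

The line search [1, (2.4)–(2.5)] backtracks from the trial step

$$p_k=\frac{\tau|g_k^Td_k|}{\|d_k\|^2}\,d_k. \tag{2.3}$$

That is, $x_{k+1}=x_k+\sigma^{j_k}p_k$, where $j_k$ is the least integer $j\ge0$ such that

$$f(x_k+\sigma^jp_k)-f(x_k)\le-\delta\sigma^{2j}\|p_k\|^2. \tag{2.4}$$

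As the results concern infinite sequences, we omit the stopping test and put $p_k=0$ when $g_k=0$.

**Algorithm 2.1** (Hao, Du and Chen [1])

*Step 0.* Choose $x_0\in\mathbb R^n$ and set $k=0$.

*Step 1.* Form $d_k$ and $p_k$ by (2.1)–(2.3).

*Step 2.* Find $j_k$ by (2.4) and set $x_{k+1}=x_k+\sigma^{j_k}p_k$.

*Step 3.* Increase $k$ by one and return to Step 1.

We make two assumptions.

**(A1)** The set $L(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded.

**(A2′)** The restriction of $g$ to $L(x_0)$ is continuous.

Assumption (A1) is that of [1]. Assumption (A2′) is weaker than (A2) of [1], which requires $g$ to be Lipschitz on a bounded open convex neighbourhood of $L(x_0)$.

The following lemma is all we need about the directions. The cancellation in its proof is that of [13, 14], also used in [1].

**Lemma 2.1** The vectors given by (2.1)–(2.3) satisfy

$$\tau g_k^Tp_k=-\|p_k\|^2,\qquad \|p_k\|\ge\tau\Delta\|g_k\|. \tag{2.5}$$

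**Proof.** We may assume $g_k\ne0$. The last two terms of $\hat d_k$ cancel in the inner product with $g_k$, so $g_k^Td_k=-\|g_k\|^2<0$. Hence both sides of the equality in (2.5) equal $-\tau^2(g_k^Td_k)^2/\|d_k\|^2$. Since $\|p_k\|=\tau|g_k^Td_k|/\|d_k\|$, the inequality is the angle test in (2.2), which $-g_k$ also passes. □

**Theorem 2.1** Suppose that (A1) and (A2′) hold. Then Algorithm 2.1 is well defined and

$$\lim_{k\to\infty}\|g_k\|=0.$$

The same is true if Step 1 supplies any vectors $p_k$ satisfying (2.5).

**Proof.** The open sets

$$U_j=\{(x,p):\ f(x+\sigma^jp)-f(x)<-\delta\sigma^{2j}\|p\|^2\},\qquad j=0,1,\dots,$$

cover all pairs $(x,p)$ with $g(x)^Tp<0$, because

$$\frac{f(x+\sigma^jp)-f(x)}{\sigma^j}+\delta\sigma^j\|p\|^2\longrightarrow g(x)^Tp\qquad(j\to\infty).$$

By (2.5), every line search therefore terminates (a zero step is accepted at once). Thus $f(x_k)$ is nonincreasing, and the iterates stay in the compact set $L(x_0)$.

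Fix $\eta>0$ and let

$$K=\{(x,p):\ x\in L(x_0),\ \ \tau g(x)^Tp=-\|p\|^2,\ \ \|p\|\ge\eta\}.$$

This set is compact, since $g$ is continuous on $L(x_0)$ and $\|p\|\le\tau\|g(x)\|$ on $K$. Hence $K\subset U_0\cup\dots\cup U_J$ for some $J$. Whenever $\|p_k\|\ge\eta$, the pair $(x_k,p_k)$ lies in $K$, so $j_k\le J$ and

$$f(x_k)-f(x_{k+1})\ge\delta\sigma^{2J}\eta^2 .$$

As $f$ is bounded below on $L(x_0)$, this happens only finitely often. Thus $p_k\to0$, and (2.5) gives $g_k\to0$. □

### 2.2. The finite minimax problem

Let $\tilde F(\cdot,t)$, $t>0$, be differentiable functions. They may be given by (1.2) or by any other smoothing, such as the one for tensor problems in [1, (1.5)]. Fix $\sigma_1\in(0,1)$ and $\mu>0$. The constant $\mu$ is called $\gamma_1$ in [1].

**Algorithm 2.2** (Hao, Du and Chen [1])

*Step 0.* Choose $x_0\in\mathbb R^n$ and $t_0>0$, and set $k=0$.

*Step 1.* Form $d_k$ and $p_k$ by (2.1)–(2.3), with $g_k=\nabla_x\tilde F(x_k,t_k)$.

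*Step 2.* Find $j_k$ by (2.4) with $f=\tilde F(\cdot,t_k)$, and set $x_{k+1}=x_k+\sigma^{j_k}p_k$.

*Step 3.* Set $t_{k+1}=\sigma_1t_k$ if $\|\nabla_x\tilde F(x_{k+1},t_k)\|<\mu t_k$, and $t_{k+1}=t_k$ otherwise.

*Step 4.* Increase $k$ by one and return to Step 1.

In [1, Theorem 2.2], the assumptions are imposed on $\tilde F(\cdot,t)$ for every $t$, and the proof applies them to the part of the run on which $t$ is constant. The relevant level set is thus the one at the start of that part, and we make this explicit. Section 3 shows that the statement is false if all level sets are instead taken at $x_0$.

**Theorem 2.2** Suppose that, for each value $t$ used by Algorithm 2.2, the function $\tilde F(\cdot,t)$ satisfies (A1) and (A2′), the starting point being the first iterate $x_k$ with $t_k=t$. Then $t_k\to0$ and

$$\liminf_{k\to\infty}\|\nabla_x\tilde F(x_{k+1},t_k)\|=0.$$

**Proof.** Lemma 2.1 is purely algebraic, so (2.5) holds for Algorithm 2.2. If $t_k$ were eventually equal to some $\bar t>0$, Theorem 2.1 applied to the iterations with $t_k=\bar t$ would give $\nabla_x\tilde F(x_{k+1},\bar t)\to0$. Step 3 would then reduce $\bar t$, a contradiction. Hence there are infinitely many reductions and $t_k\to0$. At each reduction, $\|\nabla_x\tilde F(x_{k+1},t_k)\|<\mu t_k$. □

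**Remark 2.1.** For (1.2), Assumption (A2′) is automatic and $\tilde F(\cdot,t)\ge F$. So Theorem 2.2 applies whenever $F$ has bounded level sets.

## 3. An example on the level set assumption

This section is not used in the proofs above. It only justifies the reading of (A1) in Theorem 2.2.

**Example 3.1** Use (1.2) with $n=1$, $m=2$ and

$$\tau=\mu=1,\qquad \delta=\tfrac12,\qquad \sigma=e^{-1},\qquad t_0=10,\qquad \sigma_1=\tfrac1{10}.$$

Put $x_0=0$, $x_1=1$ and $x_{k+1}=x_k+1/k$ for $k\ge1$. Put $z_{k,i}=x_k+e^i/k$ for $1\le i\le k$. The $x_k$ are rational, the $z_{k,i}$ are irrational, and each bounded interval contains finitely many of these points. Modifying the constant $1$ on small disjoint intervals around them, we obtain $f_1,f_2\in C^\infty(\mathbb R)$, positive outside $(-1,2)$, with the following data.

| point | $f_1$ | $f_2$ | $f_1'=f_2'$ |
|---|---|---|---|
| $x_0$ | $0$ | $0$ | $-1$ |
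| $x_1$ | $2$ | $-10$ | $-e$ |
| $x_k,\ k\ge2$ | $1/k$ | $1/k$ | $-e^k/k$ |
| $z_{k,i}$ | $3$ | $3$ | $0$ |

For every $t>0$ we have $\tilde F(x_0,t)=t\ln2$. The level set of $\tilde F(\cdot,t)$ at $x_0$ therefore lies in $(-1,2)$, where the derivative is Lipschitz. Thus (A1) and (A2) of [1] hold at $x_0$ for every $t$.

We check that Algorithm 2.2 generates $\{x_k\}$. The derivative of $\tilde F(\cdot,t)$ is a convex combination of $f_1'$ and $f_2'$, so at the listed points it is given by the last column. In one dimension with $\tau=1$, (2.5) gives $p_k=-g_k$.

At $k=0$ the unit step is accepted, since $\tilde F(1,10)<5<10\ln2-\frac12$. As $e<10$, Step 3 sets $t_1=1$.

Now let $k\ge1$ and $t_k=1$, so that $p_k=e^k/k$. The trial points with $j<k$ are the $z_{k,k-j}$. They have value $3+\ln2>\tilde F(x_k,1)$ and are rejected. The trial point with $j=k$ is $x_{k+1}$. It is accepted, because the decrease exceeds $\frac32-\ln2>\frac12$ for $k=1$, and equals $\frac1{k(k+1)}\ge\frac1{2k^2}$ for $k\ge2$. Finally,

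$$|\nabla_x\tilde F(x_{k+1},t_k)|=\frac{e^{k+1}}{k+1}\ge1,$$

so $t_{k+1}=1$. The gradient norms tend to infinity.

## 4. Concluding remarks

Under (A1) and (A2′), the convergence of the method of [1] follows from the two relations (2.5) and a finite subcover. Lipschitz continuity, the condition $\gamma_k\to0$ and the curvature hypothesis $y_k^Td_k\ge\Delta\|g_k\|\|d_k\|$ of [1, Lemma 2.4] are all unnecessary. Like the theorems of [1], the results are qualitative. Iteration bounds for related methods with Lipschitz gradients can be found in [5, 8].
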